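\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lemma}[thm]{\bf Lemma}
\newtheorem{cor}[thm]{\bf Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{\bf Definition}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Inexact cuts with random tolerances]{Inexact cuts with random tolerances: nearly optimal subproblem work for stochastic linear programs with a fixed number of stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how many subproblems a decomposition method must solve to each accuracy. We consider stochastic linear programs with a fixed number $T$ of stages, $n$ state variables, bounded state sets, relatively complete recourse, and stage costs scaled to $[0,1/T]$. A subproblem is the linear program of one stage with its states fixed. It is accessed through a solver that returns a cut of prescribed tolerance, and only calls to this solver are counted. We introduce a randomized nested method that finds an $\eps$-optimal first stage decision with high probability. For all $\eta$ simultaneously, the expected number of subproblems it solves with tolerance $\eta$ or smaller is at most $n^{T-1}(\eta/\eps)^2$ times logarithmic factors. The bound involves neither the number of scenarios nor any Lipschitz constant. We prove a matching lower bound for every $\eta$ between a constant multiple of $\eps$ and $1$, valid even for stagewise independent data. If tolerance $\eta$ costs $\eta^{-p}$, the optimal subproblem work is therefore $n^{T-1}\eps^{-\max(2,p)}$ up to logarithmic factors.
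\end{abstract}

\maketitle

\section{Introduction}

Benders decomposition, Nested Decomposition \cite{birge} and Stochastic Dual Dynamic Programming (SDDP) \cite{pereira} replace a stochastic program by a long sequence of subproblems. A feasible dual solution of a subproblem gives a valid cut even if it is not optimal, so the solver can be stopped early. This was exploited for two stages in \cite{zakeri} and for bundle methods in \cite{oliveira}. Guigues \cite{guigues18,guigues20} carried the idea over to SDDP. For linear programs, \cite{guigues18} bounds the limiting error when the tolerances are bounded, proves convergence when they vanish, proposes tolerances that decrease along the iterations, and reports savings of 6\% to 11\% in CPU time. Two questions behind that work are not answered by its convergence theorems:
\begin{itemize}
\item[(i)] To solve the whole problem to accuracy $\eps$, how many subproblems have to be solved to a given accuracy $\eta$?
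\item[(ii)] How much work can inexact solutions save?
\end{itemize}

Complexity bounds have since been obtained for SDDP \cite{lan,zhangsun,forcier,leclere}, for variants of it with dimension-free guarantees \cite{barros1,barros2}, and for stochastic approximation with inexact recourse \cite{guigues21,lanzhou}. Where these analyses allow inexact cuts, the tolerances are added to the final error. They thus ask for an average tolerance of order $\eps$, and in this regime nearly all subproblems are solved nearly as accurately as the problem itself. The number of subproblems is also large. For general convex problems, the bounds for SDDP are powers of $1/\eps$ whose exponent grows with the state dimension $n$. For sample average approximation \cite{shapiro} and dynamic stochastic approximation \cite{lanzhou}, the exponent grows with the number $T$ of stages.

We answer (i) and (ii) for every fixed $T$. Our setting, described in Section \ref{sec:form}, assumes bounded state sets, relatively complete recourse and stage costs in $[0,1/T]$. A subproblem is the linear program in the local variables of a stage, with incoming and outgoing states fixed. For $T=2$ it is the usual Benders subproblem. A method learns about the costs only through the cuts returned by a solver, and computations on the state variables are not counted. Let $N(\eta)$ be the number of solver calls with tolerance at most $\eta$. Our results are as follows.
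\begin{itemize}
\item[(A)] We propose a Nested Random Tolerance Method (NRTM). With high probability it returns an $\eps$-optimal first stage decision and a lower bound within $\eps$ of the optimal value, and
\[
\E N(\eta)\le n^{T-1}(\eta/\eps)^2\cdot(\text{logarithmic factors})\qquad\text{for all }\eta\in(0,1]
\]
(Theorem \ref{thm:main}). The exponent of $1/\eps$ is $2$ for all $T$ and $n$. For two stages, only about $n$ subproblems are solved to accuracy of order $\eps$ during the entire run, whatever the number of scenarios. We need no stagewise independence and no Lipschitz constant, and the dual solutions need not be basic or bounded.
\item[(B)] No method does better, up to logarithmic factors, for any single $\eta\in[4^{T-1}T\eps,1]$, even if the data are stagewise independent (Theorem \ref{thm:lower}). If a call with tolerance $\eta$ costs $\eta^{-p}$, the optimal work is therefore $n^{T-1}\eps^{-\max(2,p)}$ up to logarithmic factors. It is $n^{T-1}\eps^{-2-p}$ for methods whose tolerances are all at most $\eps$ (Corollary \ref{cor:work}).
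\item[(C)] The constants in (A) grow quickly with $T$. For long horizons, we show how to compute a single cut of the kind used in the backward pass of inexact SDDP. If the solver returns bounded cuts, the result is valid and $\eps$-tight with high probability, and the number of accurate solves is polynomial in $n$ and in logarithms (Corollary \ref{cor:valid}).
\end{itemize}

Drawing the accuracy at random and reweighting the differences between successive accuracies is the principle of multilevel Monte Carlo \cite{giles,rhee}. It has been applied to nested expectations \cite{syed} and to optimization \cite{asi,hu21,hu23,paing}. In particular, \cite{hu23} stops an inner solver at a random time. These optimization methods rely on gradients or minimizers computed at successive accuracies being close. For linear programs this fails: at the origin, cuts for $|x|$ of any accuracy can have slope $1$ or $-1$.

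Our main idea is that the disagreement between two cuts can pay for the variance it causes. The maximum of two cuts exceeds their average by half the absolute value of their difference. Lemma \ref{lem:chain} uses this surplus to build a multilevel decomposition whose terms are all convex and whose sum is still a lower bound. We combine it with known tools: exponential weights on a convex set and the log-determinant potential \cite{hazan}, queries at the center of gravity of a reweighted density as in \cite{paesleme}, and the damping of observations with large leverage as in \cite{he}. As in Stochastic Decomposition \cite{higle}, the resulting cuts are valid only in a probabilistic sense. They combine dual solutions with weights that can be negative, which is related to the question on infeasible solutions that closes \cite{guigues18}.

Section \ref{sec:cuts} contains the multilevel decomposition. Section \ref{sec:one} treats the minimization of one expectation, and Section \ref{sec:nested} treats $T$ stages. Lower bounds are proved in Section \ref{sec:lower}.

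\section{Combining inexact cuts for the value function of a linear program}\label{sec:cuts}

Let
\begin{equation}\label{eq:lp}
f(z)=\min\{c^Ty:\;Wy+Ez=h,\;y\ge0\}
\end{equation}
be finite on a polytope $Z$. If $\hat\lambda$ is feasible and $\eta$-optimal for the dual of \eqref{eq:lp} at $\bar z\in Z$, then $\cC(z)=\hat\lambda^T(h-Ez)$ satisfies
\begin{equation}\label{eq:solver}
\cC\le f\ \text{ on }Z,\qquad \cC(\bar z)\ge f(\bar z)-\eta
\end{equation}
by weak duality; see \cite[Proposition 2.1]{guigues18}. We call \emph{solver} any map which, given the subproblem, $\bar z$ and a tolerance $\eta\in(0,1]$, returns an affine function satisfying \eqref{eq:solver}. Solvers and all selections made below are taken measurable. Our methods produce cuts in a weaker sense.

\begin{dfn}
A random affine function $\cC$ is an \emph{$(\eta,\delta)$-cut} for $g:Z\to\R$ at $\bar z$ if
\[
\Prob\big(\cC(\bar z)<g(\bar z)-\eta\big)\le\delta
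\quad\text{and}\quad
\Prob\big(\cC(z)>g(z)\big)\le\delta\ \text{ for each fixed }z\in Z.
\]
\end{dfn}

Let $\cC_0=0,\cC_1,\dots,\cC_L$ be affine functions on $Z$, let $q_1,\dots,q_L>0$, and let $\|\cdot\|$ be a seminorm on affine functions. Starting from $r_0=1$, define for $l=1,\dots,L$
\begin{equation}\label{eq:chain}
a_l=\frac{r_{l-1}}{q_l}(\cC_l-\cC_{l-1}),\qquad
b_l=\frac{a_l}{\max(1,\|a_l\|)},\qquad
s_l=\|b_l\|,\qquad r_l=(1-s_l)r_{l-1}.
\end{equation}
Then $s_l,r_l\in[0,1]$ and $q_l|b_l|\le|\cC_l-\cC_{l-1}|$. The pair $(b_l,s_l)$ depends only on $\cC_1,\dots,\cC_l$.

\begin{lemma}\label{lem:chain}
\begin{itemize}
\item[(i)] At every point of $Z$,
\[
\sum_{l=1}^Lq_l\Big[\Big(1-\frac{s_l}2\Big)b_l+\frac{s_l}2|b_l|\Big]\le\max_{0\le l\le L}\cC_l .
\]
\item[(ii)] If $g\in\R$ and $\bar z\in Z$ satisfy $0\le g-\cC_l(\bar z)\le2^{-l}$ for $l=0,\dots,L$, then
\[
\sum_{l=1}^Lq_l\Big(1-\frac{s_l}2\Big)b_l(\bar z)\ge g-2^{-L}-3\sum_{l=1}^L2^{-l}s_l .
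\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $d_l=\cC_l-\cC_{l-1}$. For each $l$, either $b_l=a_l$, or else $s_l=1$, $r_l=0$ and $b_l$ is $a_l$ times a factor in $(0,1)$.

(i) The $l$th term equals $q_l[(1-s_l)b_l+s_l\max(b_l,0)]$. In both cases it is at most
\[
r_ld_l+(r_{l-1}-r_l)\max(d_l,0)=r_l\cC_l-r_{l-1}\cC_{l-1}+(r_{l-1}-r_l)\max(\cC_{l-1},\cC_l).
\]
Summing gives $r_L\cC_L+\sum_l(r_{l-1}-r_l)\max(\cC_{l-1},\cC_l)$. The weights in this expression are nonnegative and add up to $r_0=1$.

(ii) In both cases $q_l(1-s_l/2)b_l=\theta_ld_l$ for some $\theta_l\in[r_l,r_{l-1}]$. With $e_l=g-\cC_l(\bar z)\ge0$ we get
\[
\theta_ld_l(\bar z)\ge r_le_{l-1}-r_{l-1}e_l=(r_{l-1}e_{l-1}-r_le_l)-(r_{l-1}-r_l)(e_{l-1}+e_l).
\]
Sum over $l$ and use $e_0=g$, $r_Le_L\le2^{-L}$, $r_{l-1}-r_l\le s_l$ and $e_{l-1}+e_l\le3\cdot2^{-l}$.
\end{proof}

As pointed out in \cite{guigues18}, approximate dual solutions that are not basic can be unbounded. We will control the size of the cuts by keeping the trial points away from the relative boundary.

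A \emph{frame} of a polytope $Z$ is a family of $m=\dim Z+1$ affinely independent points of $Z$ in which every point of $Z$ has barycentric coordinates in $[-2,2]$. This is a barycentric spanner in the sense of \cite{awerbuch}. By Cramer's rule, the vertices of a simplex of largest volume in $Z$ form a frame. For $0<\kappa\le1$, a point $\bar z\in Z$ is \emph{$\kappa$-central} in $Z$ if $\bar z\in\kappa z+(1-\kappa)Z$ for every $z\in Z$. This property is preserved by affine maps and by decreasing $\kappa$. For $Z\subset\R^n\times\R^n$, we write $Z(x)$ for the set of points of $Z$ with first component $x$.

\begin{lemma}\label{lem:central}
\begin{itemize}
\item[(i)] If $z^0$ is the average of a frame of $Z$, $z\in Z$ and $0<\eps\le1$, then $(1-\eps)z+\eps z^0$ is $\eps/(2m)$-central in $Z$.
\item[(ii)] Let $\cX$ be the projection of $Z\subset\R^n\times\R^n$ on the first factor. If $\bar x$ is $\kappa$-central in $\cX$ and $\bar z$ is $\kappa'$-central in $Z(\bar x)$, then $\bar z$ is $\kappa\kappa'$-central in $Z$.
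\item[(iii)] Let $\bar z$ be $\kappa$-central in $Z$ and let $\cC$ be affine, with $\cC\le U$ on $Z$ and $\cC(\bar z)\ge-U$. Then $|\cC|\le2U/\kappa$ on $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\kappa=1/(2m)$ and $z'\in Z$. The point $(z^0-\kappa z')/(1-\kappa)$ has nonnegative barycentric coordinates, so it lies in $Z$. Hence $(1-\eps)z+\eps z^0$ is a convex combination of points of $Z$ in which $z'$ has weight $\eps\kappa$.

(ii) Let $z\in Z(x)$. Write $\bar x=\kappa x+(1-\kappa)x'$ with $x'\in\cX$, and take $z'\in Z(x')$. Then $\kappa z+(1-\kappa)z'\in Z(\bar x)$, so $\bar z=\kappa'(\kappa z+(1-\kappa)z')+(1-\kappa')z''$ for some $z''\in Z$.

(iii) For $z\in Z$ we have $-U\le\cC(\bar z)\le\kappa\,\cC(z)+(1-\kappa)U$.
\end{proof}

\section{Random tolerances applied to the minimization of an expectation}\label{sec:one}

\subsection{Algorithm}

Let $Z\subset\R^n\times\R^n$ be a polytope and let $Z(\bar x)$ be nonempty. Let $\omega$ be a random variable with finite support, let $g_\omega:Z\to[0,1]$ be convex, and put $G=\E g_\omega$. We want to minimize $G$ on $Z(\bar x)$. We also want a lower model of $G$ on all of $Z$, from which a cut for the preceding stage can be derived.

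We use the following consequence of Borell's lemma \cite[Lemma 3.1]{borell}. There is an absolute constant $c_0\ge1$ such that, for every log-concave probability measure $\pi$ and every affine $b$ with $\sigma=\int|b|\,d\pi>0$,
\begin{equation}\label{eq:borell}
\int b^2\exp\Big(\frac{|b|}{c_0\sigma}\Big)d\pi\le c_0\sigma^2 .
\end{equation}
Indeed, the law of $b$ is log-concave and gives mass at least $3/4$ to $[-4\sigma,4\sigma]$. Borell's lemma then gives $\pi(|b|>4t\sigma)\le3^{-t/2}$ for $t\ge1$, and \eqref{eq:borell} follows by integration.

The Random Tolerance Method (RTM) has two parameters, $\eps\in(0,1/2]$ and $\Theta$. We set
\[
\gamma=512c_0,\quad \delta=e^{-\Theta},\quad L=\lceil\log_2(1/\eps)\rceil,\quad
\beta=\frac{\eps}{96\gamma L},\quad\Lambda=16\sqrt\Theta,\quad
K=\Big\lceil\frac{96\gamma n\Theta^3}{\eps^2}\Big\rceil,
\]
and we define the probabilities $q_l=3\cdot4^{-l}$ for $1\le l<L$ and $q_L=4^{1-L}$. We assume:
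\begin{itemize}
\item[(H)] Given $\omega$, $z\in Z(\bar x)$ and $l\le L$, an oracle returns a $(2^{-l},\delta)$-cut for $g_\omega$ at $z$, using fresh randomness at each call. These cuts are always bounded in absolute value on $Z$ by some $B\ge1$. Moreover $\Theta\ge\max(\Theta_0,4\ln(nB/\eps))$, where $\Theta_0$ is a sufficiently large absolute constant.
\end{itemize}

\medskip
\noindent\textbf{RTM, Step 1: Initialization.} Choose a frame of $Z$. It has $m\le3n$ points. Identify each affine function on $Z$ with the vector in $\R^m$ of its values at these points. Set $H_1=I_m$, $\Phi_0=0$ and $k=1$.

\medskip
\noindent\textbf{RTM, Step 2: Trial point.} Let $\pi_k$ be the probability measure whose density with respect to the uniform distribution on $Z(\bar x)$ is proportional to $\exp(-\beta\Phi_{k-1})$. Put $|a|_k=\int|a|\,d\pi_k$. Choose $z_k\in Z(\bar x)$ and a seminorm $\sigma_k$ such that, for all affine $a$,
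\begin{equation}\label{eq:centroid}
\Big|a(z_k)-\int a\,d\pi_k\Big|\le\frac{|a|_k}{\sqrt K},\qquad |a|_k\le\sigma_k(a)\le2|a|_k .
\end{equation}
For instance, take the center of gravity of $\pi_k$ and $\sigma_k=|\cdot|_k$. Define
\[
\|a\|_k=\gamma\beta\,\sigma_k(a)+\Lambda\,(a^TH_k^{-1}a)^{1/2}.
\]

\noindent\textbf{RTM, Step 3: Inexact solution of one scenario.} Draw $\omega$ and, independently, a level $J$ with $\Prob(J=l)=q_l$. Obtain from the oracle cuts $\cC_1,\dots,\cC_J$ for $g_\omega$ at $z_k$, with tolerances $2^{-1},\dots,2^{-J}$. Apply \eqref{eq:chain} with the seminorm $\|\cdot\|_k$, and set $\hat b_k=b_J$ and $\hat s_k=s_J$.

\medskip
\noindent\textbf{RTM, Step 4: Update.} Set
\[
\phi_k=\Big(1-\frac{\hat s_k}2\Big)\hat b_k+\frac{\hat s_k}4|\hat b_k|,\qquad
\Phi_k=\Phi_{k-1}+\phi_k,\qquad H_{k+1}=H_k+\hat b_k\hat b_k^T .
\]
If $k<K$, increase $k$ by one and go to Step 2. Otherwise return $\cM=\Phi_K/K$ and $\bar z=\frac1K\sum_{k=1}^Kz_k$.

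\medskip
Each $\phi_k$ is convex, so each $\pi_k$ is log-concave. Lemma \ref{lem:chain}(i) would allow the coefficient $\hat s_k/2$ in front of $|\hat b_k|$. We put half of this amount in the model, where it stabilizes the trial points. The other half absorbs the sampling error.

\subsection{Convergence analysis}

We write $\E_k$ for the expectation conditional on everything that precedes Step 3 of iteration $k$. We will use a standard martingale inequality.

\begin{lemma}\label{lem:mart}
Let $Y_k$ be determined by the first $k$ iterations, with $|Y_k|\le1$. With probability at least $1-\delta^2$,
\[
\sum_{k=1}^KY_k\le\sum_{k=1}^K\E_k[Y_k+Y_k^2]+2\Theta .
\]
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E_ke^{Y_k}\le\exp(\E_k[Y_k+Y_k^2])$. The exponential of $\sum_k(Y_k-\E_k[Y_k+Y_k^2])$ thus has expectation at most one. Markov's inequality gives the result.
\end{proof}

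\begin{thm}[Convergence of RTM]\label{thm:rtm}
Let (H) hold. Then $\cM$ is convex and polyhedral, $|\cM|\le3B/\eps^2$ on $Z$, and:
\begin{itemize}
\item[(i)] for each fixed $z\in Z$, we have $\cM(z)\le G(z)+2\eps$ with probability at least $1-\delta$;
\item[(ii)] we have $\min_{Z(\bar x)}\cM\ge G(\bar z)-4\eps$ with probability at least $1-\delta$;
\item[(iii)] for $l\le L$, the expected number of oracle calls with tolerance $2^{-l}$ is $4^{1-l}K$.
\end{itemize}
\end{thm}

\begin{proof}
Item (iii) holds because $\Prob(J\ge l)=4^{1-l}$. Put $B'=3B/\eps^2$. Since $q_l\ge3\eps^2/4$, we have $|\phi_k|\le|\hat b_k|\le B'$ on $Z$, which gives the bound on $\cM$. From $nB/\eps\le e^{\Theta/4}$, $L\le1/\eps$ and $\Theta\ge\Theta_0$ we get
\begin{equation}\label{eq:par}
L\le\Theta,\qquad6BL^2\delta\le\eps,\qquad2KB'^2\le e^{2\Theta}.
\end{equation}
For the analysis, suppose that all $L$ cuts are generated at each iteration. As $J$ is independent of them, every bounded measurable $\psi$ satisfies
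\begin{equation}\label{eq:unbiased}
\E_k\psi(\hat b_k,\hat s_k)=\E_k\sum_{l=1}^Lq_l\,\psi(b_l,s_l).
\end{equation}

\emph{Proof of (i).} Fix $z\in Z$. By \eqref{eq:unbiased}, Lemma \ref{lem:chain}(i) and (H),
\begin{equation}\label{eq:validmean}
\E_k\Big[\phi_k(z)+\frac{\hat s_k}4|\hat b_k(z)|\Big]\le\E_k\max_{0\le l\le L}\cC_l(z)\le G(z)+BL\delta\le G(z)+\eps .
\end{equation}
Let $\lambda$ be the vector of barycentric coordinates of $z$, so that $a(z)=a^T\lambda$ for every affine $a$. Put $\mu_k=(\lambda^TH_k\lambda)^{1/2}$. Then $0<\mu_1\le2\sqrt m$ and $\mu_{k+1}^2=\mu_k^2+\hat b_k(z)^2$. The Cauchy--Schwarz inequality and the definition of $\|\cdot\|_k$ give
\begin{equation}\label{eq:cs}
\Lambda|\hat b_k(z)|\le\hat s_k\mu_k .
\end{equation}
For a fixed $\mu>0$, define
\[
W_k=\phi_k(z)+\frac{\hat s_k}8|\hat b_k(z)|,\qquad
Y_k=\frac{\Lambda}{8\mu}W_k\mathbf 1_{\{\mu_k\le\mu\}} .
\]
We have $|W_k|\le|\hat b_k(z)|$, so $|Y_k|\le\hat s_k/8$ by \eqref{eq:cs}. Hence $Y_k^2\le\frac{\Lambda}{8\mu}\frac{\hat s_k}{8}|\hat b_k(z)|\mathbf 1_{\{\mu_k\le\mu\}}$. Since $\mu_k$ is known before Step 3 of iteration $k$, \eqref{eq:validmean} yields $\E_k[Y_k+Y_k^2]\le\frac\Lambda{8\mu}(G(z)+\eps)$. By Lemma \ref{lem:mart} and $\Lambda^2=256\Theta$, with probability at least $1-\delta^2$,
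\begin{equation}\label{eq:peel}
\mu_{K+1}\le\mu\quad\Longrightarrow\quad\sum_kW_k\le K(G(z)+\eps)+\frac{\Lambda\mu}{16}.
\end{equation}
From $|\hat b_k(z)|\le\sqrt mB'\mu_1$ and \eqref{eq:par} we get $\mu_{K+1}\le e^{2\Theta}\mu_1$. One of the numbers $\mu=2^j\mu_1$, with $j$ an integer in $[0,3\Theta]$, therefore lies in $[\mu_{K+1},2\mu_{K+1}]$. Implication \eqref{eq:peel} holds for all these numbers with probability at least $1-(3\Theta+1)\delta^2\ge1-\delta$. On this event,
\[
\sum_kW_k\le K(G(z)+\eps)+\frac{\Lambda\mu_{K+1}}8 .
\]
On the other hand, \eqref{eq:cs} gives
\[
\sum_k\hat s_k|\hat b_k(z)|\ge\Lambda\sum_k\frac{\hat b_k(z)^2}{\mu_k}\ge\Lambda\frac{\mu_{K+1}^2-\mu_1^2}{\mu_{K+1}}\ge\Lambda(\mu_{K+1}-\mu_1).
\]
Consequently $\Phi_K(z)\le K(G(z)+\eps)+\Lambda\mu_1/8$. Since $\Lambda\mu_1/8\le4\sqrt{3n\Theta}\le K\eps$, item (i) follows.

\emph{Proof of (ii).} Write $\hat s_k=u_k+v_k$, where $u_k=\gamma\beta\sigma_k(\hat b_k)$ and $v_k=\Lambda(\hat b_k^TH_k^{-1}\hat b_k)^{1/2}$. Put
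\[
X_k=\Big(1-\frac{\hat s_k}2\Big)\hat b_k(z_k),\qquad S=\sum_k\E_k\hat s_k^2 .
\]

We first compare $\min\Phi_K$ with $\sum_kX_k$. Let $\sigma=|\hat b_k|_k$, so that $u_k/(2\gamma)\le\beta\sigma\le u_k/\gamma\le1/c_0$. Using $e^{-y}\le1-y+y^2e^{|y|}$, $|\phi_k|\le|\hat b_k|$, \eqref{eq:borell} and \eqref{eq:centroid}, we obtain
\begin{align*}
\ln\int e^{-\beta\phi_k}d\pi_k
&\le-\beta\int\phi_k\,d\pi_k+c_0\beta^2\sigma^2
\le-\beta X_k+\frac{\beta\sigma}{\sqrt K}-\frac{u_k\beta\sigma}4+c_0\beta^2\sigma^2\\
&\le-\beta X_k+\frac1K-\frac{u_k^2}{8\gamma}+\frac{(c_0+1)u_k^2}{\gamma^2}
\le-\beta X_k+\frac1K-\frac{u_k^2}{16\gamma}.
\end{align*}
This also holds if $\sigma=0$. The left-hand sides add up to $\ln\int e^{-\beta\Phi_K}d\pi_1$. Contract $Z(\bar x)$ by the factor $1/(2KB')$ towards a minimizer of $\Phi_K$ on $Z(\bar x)$. The contracted set has $\pi_1$-measure at least $(2KB')^{-n}\ge e^{-2n\Theta}$. By convexity, $\Phi_K$ exceeds its minimum by at most $1$ on this set. As $\beta\le1$, we conclude that
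\begin{equation}\label{eq:regret}
\beta\min_{Z(\bar x)}\Phi_K\ge\beta\sum_kX_k+\frac1{16\gamma}\sum_ku_k^2-2-2n\Theta .
\end{equation}

Next we compare $X_k$ with $G(z_k)$. The hypothesis of Lemma \ref{lem:chain}(ii) holds at $z_k$ with $g=g_\omega(z_k)$, except on an event of conditional probability at most $2L\delta$. On that event, the sum bounded in the lemma is still at least $-2BL\ge g-3BL$. By \eqref{eq:par}, \eqref{eq:unbiased} and the Cauchy--Schwarz inequality with $\sum_l4^{-l}/q_l\le L/3$,
\[
\E_kX_k\ge G(z_k)-2\eps-3\sum_l2^{-l}\E_ks_l\ge G(z_k)-2\eps-\big(3L\,\E_k\hat s_k^2\big)^{1/2}.
\]
Moreover $\beta(3L\,\E_k\hat s_k^2)^{1/2}\le\E_k\hat s_k^2/(128\gamma)+96\gamma L\beta^2$, and $96\gamma L\beta^2=\beta\eps$. Therefore
\[
\beta\sum_k\E_kX_k\ge\beta\sum_kG(z_k)-3\beta K\eps-\frac S{128\gamma}.
\]
By \eqref{eq:centroid}, $|\beta X_k|\le2\beta|\hat b_k|_k\le2\hat s_k/\gamma$, and so $(\beta X_k)^2\le\hat s_k^2/(128\gamma)$. Apply Lemma \ref{lem:mart} to $Y_k=-\beta X_k$ and to $Y_k=-\hat s_k^2/2$. With probability at least $1-2\delta^2\ge1-\delta$, we get both
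\begin{align}
\beta\sum_kX_k&\ge\beta\sum_kG(z_k)-3\beta K\eps-\frac S{64\gamma}-2\Theta,\label{eq:X}\\
S&\le2\sum_k\hat s_k^2+8\Theta\le4\sum_ku_k^2+4\sum_kv_k^2+8\Theta.\label{eq:S}
\end{align}

It remains to bound $\sum_kv_k^2$. We have $\det H_{k+1}=(1+v_k^2/\Lambda^2)\det H_k$ and $\operatorname{tr}H_{K+1}\le m(1+KB'^2)$. Since $y\le2\ln(1+y)$ on $[0,1]$,
\begin{equation}\label{eq:v}
\sum_kv_k^2\le2\Lambda^2\ln\det H_{K+1}\le2\Lambda^2m\ln(1+KB'^2)\le3072\,n\Theta^2 .
\end{equation}
When \eqref{eq:regret}--\eqref{eq:v} are combined, the terms in $\sum_ku_k^2$ cancel. This leaves
\[
\beta\min_{Z(\bar x)}\Phi_K\ge\beta\sum_kG(z_k)-3\beta K\eps-\Big(\frac38n\Theta^2+3\Theta+2+2n\Theta\Big).
\]
The last bracket is at most $n\Theta^2\le\beta K\eps$. Dividing by $\beta K$ and using the convexity of $G$ gives (ii).
\end{proof}

When $Z(\bar x)$ is a single point, RTM computes one cut. A larger $\Theta$ makes this cut valid at all points at once.

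\begin{cor}[Valid cuts from few accurate solves]\label{cor:valid}
Let $\cX\subset\R^n$ be a polytope, $\bar x\in\cX$, and $\eps,\alpha\in(0,1/2]$. Let $\cQ=\E\fQ_\omega$, where $\omega$ has finite support and each $\fQ_\omega:\cX\to[0,1]$ is of the form \eqref{eq:lp}. Suppose that the cuts returned by the solver are bounded in absolute value by $B\ge1$ on $\cX$. Then we can compute an affine $\cC$ such that, with probability at least $1-\alpha$, $\cC\le\cQ$ on $\cX$ and $\cC(\bar x)\ge\cQ(\bar x)-\eps$. For all $\eta$, this computation satisfies
\[
\E N(\eta)=O\Big(n^4\ln^4\Big(\frac{nB}{\eps\alpha}\Big)\frac{\eta^2}{\eps^2}\Big).
\]
\end{cor}

\begin{proof}
Run RTM on $Z=\cX\times\{0\}$ with parameter $\eps'=\eps/7$, and put $B'=3B/\eps'^2$ and $\theta=\eps'/(3B')$. In $\cM$, replace each $|\hat b_k|$ by $\pm\hat b_k$ according to the sign of $\hat b_k$ at $\bar x$. This gives an affine $\ell\le\cM$ which equals $\cM$ at $\bar x$ and satisfies $|\ell|\le B'$.

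The function $\ell-\cQ$ is concave and at least $-2B'$. If it exceeds $3\eps'$ at some $x\in\cX$, it exceeds $2\eps'$ on $(1-\theta)x+\theta\cX$, a set of relative volume at least $\theta^n$. By Theorem \ref{thm:rtm}(i), Fubini's theorem and Markov's inequality, this has probability at most $\delta\theta^{-n}$. Choose $\Theta=O(n\ln(nB/(\eps\alpha)))$ so that (H) holds and $\delta(1+\theta^{-n})\le\alpha$. By Theorem \ref{thm:rtm}(ii), $\cC=\ell-3\eps'$ has the required properties. By Theorem \ref{thm:rtm}(iii), $\E N(\eta)\le4KL\eta^2$.
\end{proof}

In \cite{guigues18}, a cut with these two properties is obtained by solving the subproblem of every realization of the stage to accuracy $\eps$.

\section{Random tolerances applied to multistage stochastic linear programs}\label{sec:nested}

\subsection{Problem formulation, assumptions, and algorithm}\label{sec:form}

Consider a finite scenario tree with $T\ge2$ stages and a single first stage node $\nu_1$. A node $\nu$ has a set $C(\nu)$ of children, reached with conditional probabilities $p_\omega$. At node $\nu$, given the incoming state $x\in\R^n$, we choose an outgoing state in
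\[
X_\nu(x)=\{x'\in\R^n:\;A_\nu x'+B_\nu x\le b_\nu\}.
\]
We then pay the optimal value of the subproblem
\[
f_\nu(x,x')=\min\{c_\nu^Ty:\;W_\nu y+E_\nu(x,x')=h_\nu,\;y\ge0\},
\]
whose local variables $y$ can have any dimension. There is no outgoing state at the last stage, so $X_\nu(x)=\{0\}$ at the leaves. The dynamic programming equations are
\begin{equation}\label{eq:dp}
\fQ_\nu(x)=\min_{x'\in X_\nu(x)}F_\nu(x,x'),\qquad
F_\nu(x,x')=f_\nu(x,x')+\sum_{\omega\in C(\nu)}p_\omega\fQ_\omega(x').
\end{equation}
For a given $x_0$, the optimal value is $\fQ_{\nu_1}(x_0)$. A decision $x_1\in X_{\nu_1}(x_0)$ is \emph{$\eps$-optimal} if $F_{\nu_1}(x_0,x_1)\le\fQ_{\nu_1}(x_0)+\eps$.

The sets of reachable states are defined recursively. Put $\cX_{\nu_1}=\{x_0\}$ and $Z_\nu=\{(x,x'):x\in\cX_\nu,\ x'\in X_\nu(x)\}$. For $\omega\in C(\nu)$, let $\cX_\omega$ be the projection of $Z_\nu$ on the second factor. We assume that, for every node $\nu$:
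\begin{itemize}
\item[(H1)] $X_\nu(x)$ is nonempty and bounded for all $x\in\cX_\nu$;
\item[(H2)] $0\le f_\nu\le1/T$ on $Z_\nu$.
\end{itemize}
The sets $Z_\nu$ are then polytopes, and $\fQ_\nu$ is convex and polyhedral on $\cX_\nu$ with values in $[0,1]$. If each $f_\nu$ is finite on $Z_\nu$, (H2) is obtained by shifting and scaling the costs. Accuracies are thus relative to a known bound on the range of the costs. The programs of \cite{guigues18} have this form, with $f_\nu$ linear before the last stage. The formulation is of most interest when $y$ has many more components than $x$.

A \emph{method} is a randomized algorithm with two ways of accessing the problem. It can draw a child of a node it already has, and read the constraint data $(A,B,b)$ of its nodes. It can also call the solver for $f_\nu$ at a point of $Z_\nu$, with a tolerance of its choice, and receive the cut. We denote by $\eta_1,\eta_2,\dots$ the tolerances of its solver calls, so that $N(\eta)=\#\{i:\eta_i\le\eta\}$.

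The procedure NRTM$(\nu,\bar x,\tau)$ below returns a cut of tolerance $\tau$ for $\fQ_\nu$ at $\bar x$, together with a decision. The same parameter $\Theta$ is used in all recursive calls.

\medskip
\noindent\textbf{NRTM, Step 1: Last stage.} If $\nu$ is a leaf, call the solver at $(\bar x,0)$ with tolerance $\tau$, and return its cut and the decision $0$.

\medskip
\noindent\textbf{NRTM, Step 2: Contraction.} Otherwise, set $\eps'=\tau/7$ and let $z^0$ be the average of a frame of $Z_\nu(\bar x)$. Define $\Psi(z)=(1-\eps')z+\eps'z^0$, and let $\Psi_2(z)$ be its second component. For $\omega\in C(\nu)$ and $z\in Z_\nu$, put
\[
g_\omega(z)=f_\nu(\Psi(z))+\fQ_\omega(\Psi_2(z)).
\]

\noindent\textbf{NRTM, Step 3: Recursion.} Run RTM on $Z_\nu$, $\bar x$ and $(g_\omega)$ with parameters $\eps'$ and $\Theta$. To answer an oracle call $(\omega,z,l)$, obtain a cut $\cC'$ for $f_\nu$ at $\Psi(z)$ from the solver with tolerance $2^{-l-1}$, and a cut $\cC''$ from NRTM$(\omega,\Psi_2(z),2^{-l-1})$. The answer is $\cC'\circ\Psi+\cC''\circ\Psi_2$.

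\medskip
\noindent\textbf{NRTM, Step 4: Cut and decision.} Let $\cM$ and $\bar z$ be the output of RTM. The function $V(x)=\min_{Z_\nu(x)}\cM$ is convex and polyhedral on $\cX_\nu$. Take an affine $\ell\le V$ with $\ell(\bar x)=V(\bar x)$. Return the cut $\ell-3\eps'$ and the decision $\Psi_2(\bar z)$.

\subsection{Complexity analysis}

\begin{thm}[Complexity of NRTM]\label{thm:main}
There are absolute constants $c_1,c_2$ such that the following holds. Assume (H1) and (H2), let $\eps,\alpha\in(0,1/2]$, and set $\Theta=c_1T^3\ln(n/(\eps\alpha))$. For any solver, let $\cC$ and $x_1$ be the output of {\rm NRTM}$(\nu_1,x_0,\eps)$. Then $x_1\in X_{\nu_1}(x_0)$, and:
\begin{itemize}
\item[(i)] with probability at least $1-\alpha$,
\[
F_{\nu_1}(x_0,x_1)-\eps\le\cC(x_0)\le\fQ_{\nu_1}(x_0);
\]
\item[(ii)] all tolerances are at least $28^{-T}\eps$, and $\E\sum_i\eta_i^{-2}\le(c_2n\Theta^4)^{T-1}\eps^{-2}$. In particular,
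\[
\E N(\eta)\le(c_2n\Theta^4)^{T-1}\Big(\frac\eta\eps\Big)^2\qquad\text{for all }\eta\in(0,1].
\]
\end{itemize}
\end{thm}

\begin{proof}
Put $\eps_*=28^{-T}\eps$, $\rho=\eps_*/(2n+2)$ and $\Gamma=13\rho^{-T}\eps_*^{-2}$. Since $\ln\Gamma=O(T^2\ln(n/\eps))$, for $c_1$ large enough we have
\begin{equation}\label{eq:theta}
\Theta\ge\max\big(\Theta_0,4\ln(n\Gamma^T/\eps_*)\big),\qquad2\delta\le\alpha .
\end{equation}
Call NRTM$(\nu,\bar x,\tau)$, with $\nu$ in stage $t$, \emph{admissible} if $\bar x$ is $\rho^{t-1}$-central in $\cX_\nu$ and $28^{1-t}\eps\le\tau\le1/2$. The initial call is admissible. We show by backward induction on $t$ that the output $(\cC,x')$ of an admissible call has the following properties:
\begin{itemize}
\item[(a)] always, $x'\in X_\nu(\bar x)$ and $|\cC|\le\Gamma^{T-t+1}$ on $\cX_\nu$;
\item[(b)] for each fixed $x\in\cX_\nu$, $\cC(x)\le\fQ_\nu(x)$ with probability at least $1-\delta$;
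\item[(c)] $\cC(\bar x)\ge F_\nu(\bar x,x')-\tau$ with probability at least $1-\delta$;
\item[(d)] the solver calls made satisfy $\eta_i\ge\eps_*$ and $\E\sum_i\eta_i^{-2}\le w_t\tau^{-2}$, where $w_t=(c_2n\Theta^4)^{T-t}$.
\end{itemize}
Properties (b) and (c) imply that $\cC$ is a $(\tau,\delta)$-cut for $\fQ_\nu$ at $\bar x$.

For $t=T$, (a)--(d) follow from \eqref{eq:solver} and from Lemma \ref{lem:central}(iii) with $U=1$.

Let $t<T$. We first check (H). The map $\Psi$ sends $Z_\nu$ into itself and $Z_\nu(\bar x)$ into itself, and $\eps'\ge\eps_*$. By Lemma \ref{lem:central}(i) and (ii), $\Psi(z)$ is $\rho^t$-central in $Z_\nu$ for every $z\in Z_\nu(\bar x)$. Hence $\Psi_2(z)$ is $\rho^t$-central in $\cX_\omega$. Also $\tau/28\le2^{-l-1}\le1/4$ for $1\le l\le L$. All recursive calls are therefore admissible. By the induction hypothesis, the oracle of Step 3 returns $(2^{-l},\delta)$-cuts for $g_\omega$. Lemma \ref{lem:central}(iii) gives $|\cC'|\le2\rho^{-T}\le\Gamma$ on $Z_\nu$, so these cuts are bounded by $B=2\Gamma^{T-t}\le\Gamma^T$. By \eqref{eq:theta}, (H) holds and Theorem \ref{thm:rtm} applies, with $G=F_\nu\circ\Psi$.

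(a) We have $\Psi(\bar z)\in Z_\nu(\bar x)$, so the decision is feasible. Since $|V|\le6\Gamma^{T-t}\eps_*^{-2}$, Lemma \ref{lem:central}(iii) gives $|\ell|\le12\Gamma^{T-t}\rho^{-T}\eps_*^{-2}$ on $\cX_\nu$. Thus $|\ell-3\eps'|\le\Gamma^{T-t+1}$.

(b) Fix a minimizer $z^*$ of $F_\nu$ on $Z_\nu(x)$. By convexity and $0\le F_\nu\le1$, we have $G(z^*)\le\fQ_\nu(x)+\eps'$. By Theorem \ref{thm:rtm}(i), with probability at least $1-\delta$,
\[
\ell(x)\le V(x)\le\cM(z^*)\le\fQ_\nu(x)+3\eps' .
\]

(c) By Theorem \ref{thm:rtm}(ii), with probability at least $1-\delta$,
\[
\ell(\bar x)-3\eps'=\min_{Z_\nu(\bar x)}\cM-3\eps'\ge G(\bar z)-7\eps'=F_\nu(\bar x,x')-\tau .
\]

(d) The tolerances used in Step 3 are at least $\tau/28\ge\eps_*$. Conditionally on its input, an oracle call at level $l$ contributes in expectation at most $(1+w_{t+1})4^{l+1}$ to $\sum_i\eta_i^{-2}$. By Theorem \ref{thm:rtm}(iii), the expected total is at most $32KLw_{t+1}$. Since $K=O(n\Theta^3/\tau^2)$ and $L\le\Theta$, this is at most $w_t\tau^{-2}$ for a suitable absolute constant $c_2$.

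This completes the induction. For the initial call, (b) and (c) give (i). Property (d) and the inequality $N(\eta)\le\eta^2\sum_i\eta_i^{-2}$ give (ii).
\end{proof}

\begin{rem}[Choice of the tolerances]
Within RTM the rule is the same at every iteration. Start with tolerance $1/2$. After each cut, halve the tolerance with probability $1/4$ and stop otherwise, never going beyond level $L$.
\end{rem}

\begin{rem}[Policies]
Calling NRTM with tolerance $\eps$ at each node that occurs, at the state produced by the previous call, defines a feasible randomized policy. All these calls are admissible. Summing (b) and (c) over the stages shows that its expected cost is at most $\fQ_{\nu_1}(x_0)+T(\eps+\alpha)$.
\end{rem}

\begin{rem}[Scope]
The proofs use only that $f_\nu$ is convex and continuous on $Z_\nu$ and that the solver satisfies \eqref{eq:solver}. They therefore also cover nonlinear convex subproblems. The computations that we do not count involve only state variables. We allowed approximate frames and the errors in \eqref{eq:centroid} with the algorithms of \cite{awerbuch,lovasz} in mind, but we do not analyse the arithmetic cost of these steps.
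\end{rem}

\section{Lower bounds}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $T\ge2$, $n\ge1$ and $0<4^{T-1}T\eps\le\eta\le1$. Consider a method which returns an $\eps$-optimal first stage decision with probability at least $3/4$, for every solver and every stagewise independent problem with $T$ stages and $n$ state variables that satisfies (H1) and (H2).
\begin{itemize}
\item[(i)] For some such problem and solver, $\E N(\eta)\ge\dfrac{1}{16000\,T^2}\Big(\dfrac\eta\eps\Big)^2$.
\item[(ii)] If $n\ge256\,T\ln(n/\eps)$, then for some such problem and solver,
\[
\E N(\eta)\ge\frac1{4T^2}\Big(\frac n{1024}\Big)^{T-1}\Big(\frac\eta\eps\Big)^2 .
\]
\end{itemize}
\end{thm}

For $T=2$ the proof is the classical reduction to biased coins \cite{nemirovski,agarwal}. For more stages, we hide each bit needed at one stage behind a key that has to be learned at the next stage. Lucky guesses are ruled out by a coupling of the kind used in \cite{woodworth}.

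\begin{lemma}\label{lem:guess}
Let $k$ be uniform in $\{0,1\}^d$ and let $0<\theta\le1$. An algorithm adaptively asks at most $M$ questions. Each names an index $j$ and is answered, independently, by $k_j$ with probability $(1+\theta)/2$ and by $1-k_j$ otherwise. If the algorithm outputs $u\in[0,1]^d$, then
\[
\Prob\big(\|u-k\|_1\le d/4\big)\le\big(e^{M\theta^2}\min(1/2,e^{-d/8})\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume that exactly $\lfloor M\rfloor$ questions are asked. Let $\Prob_0$ be the law under which the answers are fair coins independent of $k$. Under $\Prob_0$ and given $u$, the variables $|u_j-k_j|\in[0,1]$ are independent and symmetric about $1/2$. By symmetry and Hoeffding's inequality, the event has $\Prob_0$-probability at most $\min(1/2,e^{-d/8})$. The density $d\Prob/d\Prob_0$ is a product of $\lfloor M\rfloor$ factors $1\pm\theta$, whose signs are independent and uniform under $\Prob_0$. Its second moment is at most $e^{M\theta^2}$. The Cauchy--Schwarz inequality concludes the proof.
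\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All costs below are first defined with values in $[0,1]$ and then multiplied by $\eta/T$, so that (H2) holds. Each is the maximum of zero and finitely many affine functions, hence of the form \eqref{eq:lp}. The solver returns the zero function if the tolerance exceeds $\eta$ or if the cost vanishes at the trial point. Otherwise it returns an active affine piece. This satisfies \eqref{eq:solver}. Calls with tolerance above $\eta$ carry no information, and from now on ``call'' means a call with tolerance at most $\eta$.

(i) Let $k$ be a uniform bit and $\theta=4T\eps/\eta$. The first stage decision is $u\in[0,1]$. The only nonzero cost is the second stage cost $|u-\zeta|$, where the bit $\zeta$ equals $k$ with probability $(1+\theta)/2$. Its expectation is $(1-\theta)/2+\theta|u-k|$, so $u$ is $\eps$-optimal if and only if $|u-k|\le1/4$. Put $M=1/(20\theta^2)$. If $\E N(\eta)\le M/50$ for both values of $k$, then by Markov's inequality the method succeeds within $M$ calls with probability at least $0.73$. But Lemma \ref{lem:guess} bounds this probability by $(e^{1/20}/2)^{1/2}<0.73$. Since $M/50=\eta^2/(16000T^2\eps^2)$, item (i) follows.

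(ii) \emph{The instances.} Let $d$ be the power of two in $(n/4,n/2]$. Put $\theta=4^{T-1}T\eps/\eta\le1$ and $\theta_t=4^{t-T}\theta$. Consider the words $v$ of length $|v|\le T-2$ over $\{1,\dots,d\}$, and let $[v]\in\{0,1\}^{|v|\log_2d}$ be the binary code of $v$. Give the words independent uniform keys $k^v\in\{0,1\}^d$. Each choice of keys defines an instance. The functions
\[
D_v(u)=\frac1d\|u-k^v\|_1,\qquad\Delta_v(w)=\|w-[v]\|_1
\]
are affine on the corresponding unit cubes.

For $1\le t\le T-1$, the outgoing state is $(u_t,w_t)$, padded with zeros. This is possible because $d+(T-2)\log_2d\le n$. The vector $u_t\in[0,1]^d$ is free, and $w_1$ is empty. The first stage cost is zero. At stage $t\in\{2,\dots,T-1\}$, an index $i$ is drawn uniformly, the constraints impose $w_t=(w_{t-1},[i])$, and the cost is
\[
\theta_{t+1}\max\Big(0,\ \max_{|v|=t-2}\Big[\frac14|u_{t-1,i}-k^v_i|-D_{vi}(u_t)-2\Delta_v(w_{t-1})\Big]\Big).
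\]
At stage $T$, we draw a uniform index $i$ and then, independently for each word $v$ of length $T-2$, a bit $\zeta^v$ equal to $k^v_i$ with probability $(1+\theta)/2$. The cost is
\[
\max\Big(0,\ \max_{|v|=T-2}\big[|u_{T-1,i}-\zeta^v|-2\Delta_v(w_{T-1})\big]\Big).
\]
For fixed keys the data are stagewise independent, and (H1) holds. The constraints do not depend on the keys.

When $w_{t-1}=[v]$, only the piece indexed by $v$ can be positive. We claim that, before scaling, the expected cost-to-go from stage $t\ge2$ at the state $(u,[v])$ is $(1-\theta)/2+\theta_tD_v(u)$. For $t=T$ this is the computation made in (i). For $t<T$ it follows by induction, on averaging over $i$ the identity
\[
\min_{u'\in[0,1]^d}\Big\{D_{vi}(u')+\max\Big(0,\frac14|u_i-k_i^v|-D_{vi}(u')\Big)\Big\}=\frac14|u_i-k^v_i| .
\]
Since $\theta_2=4T\eps/\eta$, the decision $u_1$ is $\eps$-optimal if and only if $D_\emptyset(u_1)\le1/4$, where $\emptyset$ is the empty word.

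\emph{What a call reveals.} We let the method see all indices $i$, and use any realization it has drawn at any point of the cubes. In particular, it may share realizations and cuts between nodes. At a given trial point, at most one word $v$ of length $t-2$ has $\Delta_v(w_{t-1})<1/2$. If there is none, the answer is zero. Otherwise there are two cases.
\begin{itemize}
\item If $t=T$, the call is a \emph{sample of $v$}. Its answer is determined by the query and $\zeta^v$.
\item If $t<T$, the call is an \emph{attempt on $vi$}. It is a \emph{hit} if $D_{vi}(u_t)\le1/4$. Its answer is determined by the query, $k^{vi}$ and the bit $k^v_i$, and it is zero unless the attempt is a hit.
\end{itemize}
We regard the final output as an attempt on $\emptyset$. It is a hit exactly when the method succeeds.

Say that a word of length $T-2$ is \emph{ready} once it has been sampled more than $d/(16\theta^2)$ times. A shorter word $v$ is ready once more than $d/16$ of the words $vi$ are ready. For $\emptyset$ to be ready, the number of calls must exceed
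\[
M=(d/16)^{T-1}\theta^{-2}.
\]
A success within $M$ calls thus requires a hit on a word that is not ready.

\emph{Hits on words that are not ready.} Consider the modified run in which every attempt on a word that is not ready is answered by zero. It agrees with the true run until the first hit on such a word. It is therefore enough to bound the probability of such a hit in the modified run.

Fix a word $v$ and an integer $j\le M+1$. Condition on the other keys, on all indices drawn, and on the bits $\zeta^{v'}$ with $v'\ne v$. As long as $v$ is not ready, the modified run depends on $k^v$ only as follows. If $|v|=T-2$, it uses at most $d/(16\theta^2)$ independent noisy bits $\zeta^v$. If $|v|<T-2$, it uses only the bits $k_i^v$ for which $vi$ is ready, and there are at most $d/16$ of them. We apply Lemma \ref{lem:guess}, with $\theta$ replaced by $1$ in the second case. The probability that the $j$th attempt is a hit on $v$ while $v$ is not ready is then at most $(e^{d/16}e^{-d/8})^{1/2}=e^{-d/32}$.

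There are at most $d^{T-1}$ words, $M+1\le2d^{T-1}\theta^{-2}$, and $\theta\ge\eps$. The probability of a success within $M$ calls is therefore at most
\[
2d^{2T-2}\theta^{-2}e^{-d/32}\le\frac14\Big(\frac n\eps\Big)^{2T}e^{-n/128}\le\frac14 .
\]
If $\E N(\eta)\le M/4$ held for all keys, Markov's inequality would make this probability at least $1/2$. Hence, for some keys,
\[
\E N(\eta)>\frac M4\ge\frac14\Big(\frac n{64}\Big)^{T-1}\frac{\eta^2}{16^{T-1}T^2\eps^2},
\]
which is (ii).
\end{proof}

If the condition in (ii) fails, then $n^{T-1}\le(256T\ln(n/\eps))^{T-1}$ is itself a logarithmic factor. For fixed $T$, Theorems \ref{thm:main} and \ref{thm:lower} therefore match up to logarithmic factors in every dimension.

\begin{cor}[The gain from inexact cuts]\label{cor:work}
Fix $T\ge2$ and $p\ge0$, and let $\eps\le4^{1-T}/T$. Suppose that a solver call with tolerance $\eta$ costs $\eta^{-p}$. Consider the methods that find an $\eps$-optimal first stage decision with probability at least $3/4$ under (H1) and (H2). Up to factors polynomial in $\ln(n/\eps)$, the smallest worst-case expected cost is
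\begin{itemize}
\item[(i)] $n^{T-1}\eps^{-\max(2,p)}$ among all these methods;
\item[(ii)] $n^{T-1}\eps^{-2-p}$ among those whose tolerances are all at most $\eps$.
\end{itemize}
\end{cor}

\begin{proof}
(i) For NRTM we have $\eta_i^{-p}\le\eta_i^{-2}(28^T/\eps)^{\max(0,p-2)}$, so Theorem \ref{thm:main} gives the upper bound. Every method costs at least $\eta^{-p}N(\eta)$. The lower bound follows from Theorem \ref{thm:lower} with $\eta=1$ and with $\eta=4^{T-1}T\eps$.

(ii) Such a method costs at least $\eps^{-p}N(1)$, which gives the lower bound. For the upper bound, run NRTM but pass the tolerance $\min(\eta_i,\eps)$ to the solver. Each call then costs at most $(28^T/\eps)^p$.
\end{proof}

\begin{rem}[Deterministic lower bounds]
Let $T=2$ and $\eps<1/4$. Take zero first stage cost and $M$ equiprobable scenarios, each with constant cost $1/2$. Let the solver return the constant $\max(0,1/2-\eta)$. Run a deterministic algorithm with access to all scenarios, and let $\bar\eta_j$ be the minimum of $1/2$ and the tolerances it uses on scenario $j$. The same answers are correct for the costs $1/2-\bar\eta_j$. If the algorithm always returns a valid lower bound within $\eps$ of the optimal value, then $\frac1M\sum_j\bar\eta_j\le\eps$. It must therefore solve at least $M/2$ subproblems with tolerance at most $2\eps$. So no deterministic choice of tolerances achieves the bounds of Theorem \ref{thm:main}.
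\end{rem}

\section{Conclusion}

For a fixed number of stages and under (H1) and (H2), about $n^{T-1}(\eta/\eps)^2$ subproblems have to be solved to accuracy $\eta$, and one method attains this number for all $\eta$ at once. When tolerance $\eta$ costs $\eta^{-p}$, inexact cuts reduce the worst-case subproblem work by the factor $\eps^{-\min(p,2)}$. Both statements hold up to logarithmic factors.

Our constants are large and we have not tested the method numerically. A natural next step is to replace the center of gravity by a cheaper master step. The analysis also does not determine the best tolerances over a whole run of SDDP when $T$ is large and $n$ is small. In that regime, Corollary \ref{cor:valid} only bounds the cost of each cut.

\end{document}
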